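\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{subclaim}[theorem]{Subclaim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{proof}{\par{\sc Proof.} }{\hspace*{\fill}$\Box$\vspace{1ex}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ID}{\mathit{ID}}
\newcommand{\QID}{\mathit{QID}}
\newcommand{\RID}{\mathit{RID}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bounded-Error Quantum Programs Make\\ Information Distance Exact Above $\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information distance of a multiset $X$ of $n$ strings is the length of a shortest program that computes $X$ from each of its members. For classical programs it can exceed the largest conditional Kolmogorov complexity $k$ of $X$ given a member by $\log n$. We show that it equals $k$ up to an additive constant if the program may be a pure quantum state, a small fixed positive error probability is allowed, and $k\geq\log\log n$. This holds for plain complexity. It also holds for prefix complexity, with programs that have no end marker and must work whatever follows them on the tape. The threshold $\log\log n$ is optimal, and for pairs it is no restriction. Thus the identity between information distance and $\max\{K(x|y),K(y|x)\}$, which fails at constant precision for classical programs, holds for all pairs with quantum programs. We also show that classical programs without an end marker can need $2\log n-O(1)$ bits beyond $k$, twice the worst case for plain programs.

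{\em Index Terms}---Information distance, multiset, Kolmogorov complexity, prefix complexity, quantum programs.
\end{abstract}

\section{Introduction}

The information distance between two objects is the length of a shortest single program that converts each into the other \cite{BGLVZ98}. It is the theoretical basis of clustering by compression \cite{CV05}. For a larger collection one asks for a single program that recovers the collection from any member. Such a program is at least as long as the shortest program for the hardest member, and the basic theorem of the subject says that it need not be much longer. One would like the two lengths to be equal. For classical programs there are two obstacles: a term that grows with the size of the collection, and a term that appears when programs have no end marker. We show that quantum programs with bounded error remove both, unless the collection is more than doubly exponentially large in the distance.

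A {\em string} is a finite binary string. A multiset $X$ of strings has cardinality $n=|X|\geq2$, counted with multiplicity, and is encoded as a string in a standard way. We write $\langle\cdot,\cdot\rangle$ for a computable pairing function, and $\log$ for the binary logarithm. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

A classical machine receives a program and an auxiliary input. A {\em plain} program is followed by an end marker. A {\em prefix} program has none: the machine may read beyond it, and the output must not depend on what it finds there. Formally, the machine is {\em prefix-stable}, that is, $U(p,y)=z$ implies $U(pq,y)=z$ for every string $q$. Universal machines of the two kinds define the plain complexity $C(z|y)$ and the prefix complexity $K(z|y)$. Prefix-free machines give the same $K$ up to a constant. We use the Kraft inequality $\sum_z2^{-K(z|y)}\leq1$ and the coding theorem: $K(z|y)\leq-\log P(z|y)+O(1)$ for every lower semicomputable $P\geq0$ with $\sum_zP(z|y)\leq1$ for all $y$. See \cite{LV08,SUV17}.

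A {\em quantum machine} is a Turing machine with classical input and output that can also apply gates to qubits and measure them. The qubits are the cells of its program tape and an unlimited supply of work qubits in state $|0\rangle$. The gates come from a fixed finite set with computable entries that contains the NOT, Toffoli and Hadamard gates. A {\em quantum program of length $r$} is a unit vector in $(\mathbb C^2)^{\otimes r}$, placed on the first $r$ cells of the program tape.
\begin{itemize}
\item For a {\em plain} quantum program, the machine is told $r$ and cannot use the other cells.
\item For a {\em prefix} quantum program, the machine is not told $r$ and may use every cell. The cells after the first $r$ hold an arbitrary state, called the {\em continuation}.
\end{itemize}
Fix a rational error bound $0<\eps\leq1/10$. All constants may depend on $\eps$. A quantum program {\em computes $z$ from $y$} if on input $y$ the machine halts with output $z$ with probability at least $1-\eps$. In the prefix case this must hold for every continuation. The reference machine of each kind, classical or quantum, reads an index $1^i0$ from the start of the program and simulates the $i$th machine of that kind on the rest. As usual, running time is unrestricted.

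\subsection{Related Work}

Bennett, G\'acs, Li, Vit\'anyi and Zurek \cite{BGLVZ98} proved that the information distance of a pair is $\max\{K(x|y),K(y|x)\}$ up to a logarithmic term. References \cite{Li08,Vi11} extended this to lists. Our starting point is the theorem of Vit\'anyi \cite{Vi17} for plain programs. It says that the distance of a multiset exceeds the largest conditional complexity by at most $\log n+O(1)$, and that this is attained for infinitely many $n$.

For prefix programs, Bauwens \cite{Ba20} showed that the excess is $\Omega(\log\log m)$ for some pairs of $m$-bit strings. This holds for both prefix-free and prefix-stable machines. He also showed that the excess is $O(1)$ for such pairs if the larger conditional complexity is at least $1.01\log m$. For sets of $n$ strings of length $m$ he obtained excess $O(\log n)$ if the largest conditional complexity is at least $(5n)^n\log m$.

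Quantum states were introduced as programs in \cite{BDL01}; see also \cite{Ga01}. M\"uller \cite{Mu09} showed that they save only a constant when the task is to print one classical string. Claim~\ref{claim.lower} is the version of this fact that we need.

Our programs have the form of the quantum fingerprints of \cite{BCWW01}, where $N$ objects are told apart in pairs with $O(\log\log N)$ qubits. The analysis of the decoder follows Sen \cite{Se11}. We use the barrier method of Batson, Spielman and Srivastava \cite{BSS12} in the randomized form of Srivastava and Vershynin \cite{SV13}, a potential in the manner of Erd\H{o}s and Selfridge \cite{ES73}, and a concentration inequality of Talagrand \cite{Ta88}. The reduction of a classical lower bound to an allocation game follows \cite{Ba20}.

\subsection{Results}

As in \cite{Vi17}, the cardinality is part of the input. Put
\[
E_C(X)=\max_{x\in X}C(X|\langle x,n\rangle),\qquad
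E_K(X)=\max_{x\in X}K(X|\langle x,n\rangle).
\]
Consider the least length of a program that computes $X$ from $\langle x,n\rangle$ for every $x\in X$. We denote it by $\ID_C(X)$ for plain classical programs, by $\ID_K(X)$ for prefix classical programs, and by $\QID_C(X)$ and $\QID_K(X)$ for the two kinds of quantum programs.

The main result, Theorem~\ref{theo.main}, gives
\begin{align*}
\QID_C(X)&=E_C(X)+O(1)&&\text{if }E_C(X)\geq\log\log n,\\
\QID_K(X)&=E_K(X)+O(1)&&\text{if }E_K(X)\geq\log\log n.
\end{align*}
These equalities hold for every individual multiset in the stated range, with no condition on the lengths of its members. For $n=2$ they hold for all $X$.

Theorem~\ref{theo.sharp} shows that the threshold is optimal up to an additive constant. It also shows that drawing a classical program at random does not have the same effect: at the threshold, random programs can need almost twice the length of quantum ones.

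Theorem~\ref{theo.classical} concerns classical prefix programs. For every large $n$ there is a set with $\ID_K(X)\geq E_K(X)+2\log n-O(1)$, so the bound of \cite{Vi17} does not extend to them. The strings in this set have length $\lceil3\log n\rceil$, and for that length the coefficient $2$ is optimal.

Our quantum decoder looks beyond the end of the program. The classical lower bounds, ours and that of \cite{Ba20}, allow the same freedom. We make no claim about quantum machines that may never touch a cell after the program.

\section{The Exact Expression}

\begin{theorem}\label{theo.main}
For every multiset $X$ of $n\geq2$ strings,
\begin{align*}
E_C(X)-O(1)&\leq\QID_C(X)\leq\max\{E_C(X),\log\log n\}+O(1),\\
E_K(X)-O(1)&\leq\QID_K(X)\leq\max\{E_K(X),\log\log n\}+O(1).
\end{align*}
The constants depend only on $\eps$ and the reference machines.
\end{theorem}

\begin{proof}
We begin with the lower bounds.

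\begin{claim}\label{claim.lower}
If a plain quantum program of length $r$ computes $z$ from $y$, then $C(z|y)\leq r+O(1)$. If a prefix quantum program of length $r$ does so, then $K(z|y)\leq r+O(1)$.
\end{claim}

\begin{proof}
Fill the program tape with fair coin flips. The first $r$ cells are then in the mixed state $2^{-r}I$, which dominates $2^{-r}|v\rangle\langle v|$ for every unit vector $v$. By linearity, the output is $z$ with probability at least $(1-\eps)2^{-r}$. The output probabilities are lower semicomputable. In the prefix case the experiment does not depend on $r$, and the coding theorem applies. In the plain case, given $r$ and $y$, we can enumerate the outputs of probability greater than $2^{-r-1}$. There are fewer than $2^{r+1}$ of them. An index written with exactly $r+1$ bits determines both $r$ and $z$.
\end{proof}

For the upper bounds we assign programs to multisets as the multisets are enumerated. Classically, many long programs of small total weight can rule out every short program, since each rules out all its prefixes. We shall keep the long quantum programs so spread out that a typical short one is nearly orthogonal to them under every continuation.

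A {\em sign state of length $\ell$} is a vector $w=2^{-\ell/2}\sigma$ with $\sigma\in\{-1,1\}^{2^\ell}$. Let $P_w$ be the projection $ww^{\sf T}$ on the first $\ell$ qubits. Operators are tensored with the identity on later qubits whenever necessary. The state $w$ is obtained from $|0\cdots0\rangle$ by Hadamard gates and a diagonal sign matrix. Hence the measurement $\{P_w,I-P_w\}$ can be performed exactly with our gates.

A {\em request} is a pair $(X,j)$ of a multiset and a length. It {\em contains} $x$ if $x\in X$, and it is {\em answered} with a sign state of length $j$. Given a sequence of answered requests, the {\em decoder for $x$} goes through the requests containing $x$ in order. For each it measures $\{P_w,I-P_w\}$, where $w$ is the answer, and it stops at the first outcome $P_w$.

\begin{claim}\label{claim.alloc}
There are an integer $c\geq1$, depending only on $\eps$, and an algorithm with the following property. The algorithm is given $n\geq2$ and a sequence of requests $(X,j)$ such that

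(i) each $X$ has at most $n$ distinct members and each $j$ is at least $\log\log n+c$; and

(ii) for every string $x$, the sum of $2^{-j}$ over the requests containing $x$ is at most $2^{-c}$.

\noindent It answers every request before it sees the next. If it answers $(X,j)$ with $v$, then for every $x\in X$ and every continuation of $v$, the decoder for $x$ stops at this request with probability at least $1-\eps$.
\end{claim}

\begin{proof}
For a real vector $v$ on $j$ qubits and an operator $B$ on $\ell\geq j$ qubits, put
\[
B[v]=(v^{\sf T}\otimes I)\,B\,(v\otimes I).
\]
This is an operator on $\ell-j$ qubits. The symbol $\Ex_v$ denotes the average over all sign states $v$ of length $j$.

Suppose that $(X,j)$ is the current request and $x\in X$. Let $P_1,\ldots,P_h$ be the projections of the earlier answers to requests containing $x$. Regard them as operators on a common finite number of qubits, at least $j$, and put
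\[
S=P_1+\cdots+P_h,\qquad T=(I-P_h)\cdots(I-P_1),\qquad
f(v)=\max_{\|\psi\|=1}\|(I-T)(v\otimes\psi)\|.
\]
Call a sign state $v$ {\em safe for $x$} if $f(v)\leq\eps/2$. On a tape in state $\varphi=v\otimes\psi$, the decoder stops at the current request with probability $\|P_vT\varphi\|^2$. Since $P_v\varphi=\varphi$, for safe $v$ this is at least $(1-\eps/2)^2\geq1-\eps$. Mixed continuations follow by linearity. So it suffices to find an answer that is safe for all $x\in X$.

\begin{subclaim}\label{sub.safe}
Let $c$ be large enough. If $\Ex_v\|S[v]\|\leq\eps^2/48$, then all but a fraction $1/(4n)$ of the sign states of length $j$ are safe for $x$.
\end{subclaim}

\begin{proof}
Let $\varphi_0=\varphi$ and $\varphi_i=(I-P_i)\varphi_{i-1}$. The two terms on the right of
\[
\varphi-\varphi_i=(I-P_i)(\varphi-\varphi_{i-1})+P_i\varphi
\]
are orthogonal. By induction $\|(I-T)\varphi\|^2\leq\sum_i\|P_i\varphi\|^2$, and so $f(v)^2\leq\|S[v]\|$. By Markov's inequality $f(v)>\eps/4$ has probability at most $1/3$. Hence every median of $f$ is at most $\eps/4$.

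Talagrand's inequality \cite{Ta88} implies the following. If $F$ is convex and $\kappa$-Lipschitz on $\mathbb R^d$, and $\sigma$ is uniform in $\{-1,1\}^d$, then $F(\sigma)$ exceeds its median by more than $t$ with probability at most $4\exp(-t^2/(16\kappa^2))$.

The function $f$ is a seminorm, and $f(v)\leq2\|v\|$ because $\|T\|\leq1$. Take $F(\sigma)=f(2^{-j/2}\sigma)$, $\kappa=2^{1-j/2}$ and $t=\eps/4$. The fraction of unsafe states is at most $4\exp(-\eps^22^j/1024)$. Since $2^j\geq2^c\log n$, this is at most $1/(4n)$ for large $c$.
\end{proof}

It remains to keep $\Ex_v\|S[v]\|$ small for all $x$ and $j$ at all times. The bound must not depend on how long the earlier answers are, or on how many different lengths occur. For this we use a smoothed largest eigenvalue.

Fix $j$. For a real symmetric matrix $A$ on $\ell-j$ qubits, let $u(A)$ be the unique number $u>\lambda_{\max}(A)$ with
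\begin{equation}\label{eq.barrier}
\Tr\,(uI-A)^{-1}=2^{\ell-4}.
\end{equation}
Then $u(0)=2^{4-j}$. Also $u(A\otimes I)=u(A)$, since an extra qubit doubles both sides of \eqref{eq.barrier}. The function $u$ is nondecreasing in the positive semidefinite order. It is convex, because $B\mapsto\Tr B^{-1}$ is convex on positive definite matrices and so the epigraph of $u$ is convex.

\begin{subclaim}\label{sub.step}
Let $\ell>j$. For each sign state $v$ of length $j$, let $A_v$ be a real symmetric matrix on $\ell-j$ qubits. Put
\[
Y(w)=\Ex_v\bigl[u(A_v+P_w[v])-u(A_v)\bigr].
\]
For a uniformly random sign state $w$ of length $\ell$,
\[
\Ex_w\exp\bigl(2^{\ell+j}Y(w)/64\bigr)\leq\exp(2^{j+1}).
\]
\end{subclaim}

\begin{proof}
First consider one matrix $A$ and a standard real Gaussian vector $g$ of dimension $2^{\ell-j}$. Put
\[
z=2^{(1-\ell)/2}g,\qquad \Delta=2^\ell\bigl(u(A+zz^{\sf T})-u(A)\bigr).
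\]
For positive definite $B$ and $t\geq0$ we have
\begin{equation}\label{eq.gauss}
\Pr\bigl[g^{\sf T}Bg>2\Tr B+4t\|B\|\bigr]\leq e^{-t}.
\end{equation}
Indeed, diagonalizing $B$ and using $(1-y)^{-1/2}\leq e^y$ for $0\leq y\leq1/2$ gives $\Ex\exp(g^{\sf T}Bg/(4\|B\|))\leq\exp(\Tr B/(2\|B\|))$.

Let $u=u(A)$, $s=32(t+1)2^{-\ell}$ and $G=((u+s)I-A)^{-1}$. Then $\|G\|\leq1/s$. Comparing eigenvalues gives
\begin{equation}\label{eq.shift}
\Tr G+s\Tr G^2\leq\Tr\,(uI-A)^{-1}=2^{\ell-4}.
\end{equation}
Apply \eqref{eq.gauss} to $G$ and to $G^2$. With probability at least $1-2e^{-t}$,
\begin{align*}
z^{\sf T}Gz&\leq2^{1-\ell}(2^{\ell-3}+4t/s)\leq1/2,\\
z^{\sf T}G^2z&\leq2^{1-\ell}(2+4t)\Tr G^2\leq(s/2)\Tr G^2.
\end{align*}
In that event $(u+s)I-A-zz^{\sf T}$ is positive definite. By the Sherman--Morrison formula and \eqref{eq.shift}, the trace of its inverse is
\[
\Tr G+\frac{z^{\sf T}G^2z}{1-z^{\sf T}Gz}\leq2^{\ell-4}.
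\]
Hence $u(A+zz^{\sf T})\leq u+s$. We have shown that $\Pr[\Delta>32(t+1)]\leq2e^{-t}$ for all $t\geq0$. Therefore
\begin{equation}\label{eq.mgf}
\Ex\,e^{\Delta/64}\leq e^{1/2}\Bigl(1+\int_0^\infty e^{-t/2}\,dt\Bigr)=3e^{1/2}<e^2.
\end{equation}

Now extend $Y$ to all real vectors $w$ by reading $P_w$ as $ww^{\sf T}$. The map $w\mapsto P_w[v]$ is convex in the positive semidefinite order, and $u$ is convex and nondecreasing. So $Y$ is convex. Let $\xi$ be a standard Gaussian vector of dimension $2^\ell$ with sign vector $\sigma$. Then $\sigma=\Ex[\sqrt{\pi/2}\,\xi\mid\sigma]$. By Jensen's inequality, replacing $w$ by $\sqrt{\pi/2}\,2^{-\ell/2}\xi$ does not decrease the expectation to be bounded. By monotonicity of $u$ we may further replace it by $2^{(1-\ell)/2}\xi$. Then $2^\ell Y=\Ex_v\Delta_v$, where $\Delta_v$ is the variable $\Delta$ for the matrix $A_v$ and the Gaussian vector $g_v=(v^{\sf T}\otimes I)\xi$.

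The sign states of length $j$ can be partitioned into orthonormal bases. To see this, note that the rows of the Walsh--Hadamard matrix form a subgroup of $\{-1,1\}^{2^j}$ under coordinatewise multiplication, and take its cosets. Thus $2^{\ell+j}Y$ is the average, over these bases ${\cal B}$, of $\sum_{v\in{\cal B}}\Delta_v$. Within one basis the $2^j$ vectors $g_v$ are independent. A second use of Jensen's inequality, together with \eqref{eq.mgf}, gives the bound $(e^2)^{2^j}$.
\end{proof}

Subclaim~\ref{sub.step} lets us add independent random answers in order of increasing length. Actual requests arrive in any order, and each answer has to serve up to $n$ strings. The following potential deals with both difficulties.

For a string $x$, let {\em slot} $(i,a)$ hold the answer to the $a$th request of length $i$ that contains $x$. The slot is empty until that request is answered. A {\em pattern} is a tuple of integers
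\[
(j,\ell,N_{j+1},\ldots,N_\ell),\qquad \log\log n+c\leq j<\ell,\quad 0\leq N_i<2^i.
\]
Its slots are the $(i,a)$ with $j<i\leq\ell$ and $1\leq a\leq N_i$. Their number is $M=N_{j+1}+\cdots+N_\ell$. Given contents for these slots, let $S_i$ be the sum of the projections of those of length at most $i$, with $S_j=0$. The pattern is {\em violated} if
\begin{equation}\label{eq.violate}
\Ex_v\bigl[u(S_\ell[v])-u(S_{\ell-1}[v])\bigr]>256\cdot2^{-\ell}(M+\ell^2).
\end{equation}
Define
\[
\Phi_x=\sum_{\text{patterns }\pi}(4n)^{\text{number of empty slots of }\pi}\;\Pr[\pi\text{ is violated}].
\]
In this probability the filled slots keep their contents, and the empty slots receive independent uniform sign states of the appropriate lengths.

\begin{subclaim}\label{sub.potential}
Initially $\Phi_x<1$. If $\Phi_x<1$ and a request containing $x$ is answered with a uniformly random sign state, then $\Phi_x<1$ afterwards with probability at least $1-1/(4n)$. Moreover, $\Phi_x$ can be computed to any precision from the contents of the filled slots.
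\end{subclaim}

\begin{proof}
Suppose that all slots of a pattern are empty. Condition on those of length less than $\ell$, and apply Subclaim~\ref{sub.step} successively to the $N_\ell$ slots of length $\ell$. The increments add up to the left side of \eqref{eq.violate}. By Markov's inequality, the probability of violation is at most
\[
\exp\bigl(2^{j+1}N_\ell-2^{j+2}(M+\ell^2)\bigr)\leq\exp(-2^{j+1}M-4\ell^2)\leq(4n)^{-M}e^{-4\ell^2}.
\]
The last step uses $2^j\geq2\log n$. There are at most $\ell2^{\ell^2}\leq e^{2\ell^2}$ patterns with a given $\ell$. So initially $\Phi_x\leq\sum_{\ell\geq1}e^{-2\ell^2}<1$.

A new answer fills one slot. The terms of the patterns without this slot do not change. The sum of the other terms has expectation $1/(4n)$ times its old value. By Markov's inequality it increases with probability at most $1/(4n)$.

Condition \eqref{eq.violate} compares algebraic numbers, so every term is computable. Let $D$ be the number of possible contents of the finitely many filled slots. Every term is at most $D$ times its initial value. This gives a computable bound on the tail of the series.
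\end{proof}

The algorithm maintains $\Phi_x<1$ for all $x$. Consider a new request $(X,j)$ and a member $x\in X$. A violated pattern with no empty slot would contribute $1$ to $\Phi_x$, so there is none. Apply this for each $\ell>j$, with $N_i$ the number of earlier requests of length $i$ containing $x$. By (ii),
\[
\sum_{\ell>j}2^{-\ell}(N_{j+1}+\cdots+N_\ell)=2\sum_{i>j}N_i2^{-i}\leq2^{1-c}.
\]
Write $S=S'+S''$, where $S'$ comes from the earlier answers of length at most $j$ and $S''$ from the longer ones. Sum the negations of \eqref{eq.violate} over $\ell$. The left sides telescope, and we obtain
\[
\Ex_v\|S''[v]\|\leq\Ex_v\,u(S''[v])\leq2^{4-j}+512\cdot2^{-c}+256\sum_{\ell>j}\ell^22^{-\ell}.
\]
The operator $S'[v]$ is a nonnegative multiple of the identity. Since $\Ex_v\,vv^{\sf T}=2^{-j}I$, an answer of length $i\leq j$ contributes $2^{-i}$ to the mean of this multiple. By (ii) the mean is at most $2^{-c}$. As $j\geq c$,
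\[
\Ex_v\|S[v]\|\leq529\cdot2^{-c}+256\sum_{\ell>c}\ell^22^{-\ell}\leq\eps^2/48
\]
for large $c$.

By Subclaims~\ref{sub.safe} and~\ref{sub.potential}, each of the at most $n$ distinct members of $X$ excludes at most a fraction $1/(2n)$ of the sign states. So some sign state is safe for every $x\in X$ and keeps every $\Phi_x$ below $1$. Safety is decidable, because $f(v)$ is algebraic, and the condition $\Phi_x<1$ is computably enumerable. The algorithm therefore finds such a state by search.
\end{proof}

We now complete the proof of the theorem. For the prefix case, given $n$, enumerate without repetition all pairs $(X,k)$ with $|X|=n$ and $k\geq\max\{E_K(X),\log\log n\}$. For each of them issue the request $(X,k+c+1)$. Condition (i) holds, and so does (ii), since
\[
\sum_{X\ni x}\ \sum_{k\geq K(X|\langle x,n\rangle)}2^{-k-c-1}\leq2^{-c}.
\]
On input $\langle x,n\rangle$, a quantum machine generates these requests and their answers, runs the decoder for $x$, and outputs the multiset at which it stops. By Claim~\ref{claim.alloc}, the answer to $(X,k+c+1)$ is a prefix program for $X$ on this machine. Take the least possible $k$.

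For the plain case, use a separate run of the algorithm for each $n$ and each $k\geq\log\log n$. Its requests are the $(X,k+c+1)$ with $|X|=n$ and $E_C(X)\leq k$. Each string lies in fewer than $2^{k+1}$ of them, so (ii) holds. The machine recovers $k$ from the length of the program and proceeds as before.
\end{proof}

\begin{corollary}
For all strings $x$ and $y$, a shortest prefix quantum program that computes $y$ from $x$ and $x$ from $y$ has length
\[
\max\{K(x|y),K(y|x)\}+O(1).
\]
This is the case $n=2$, with a machine that outputs the other member. By \cite[Theorem 4.2]{BGLVZ98} it follows that this length satisfies the triangle inequality up to an additive constant.
\end{corollary}

\begin{corollary}
For plain programs the cardinality need not be given. Let $k=\max_{x\in X}C(X|x)$, and suppose that $X$ has at most $2^{2^k}$ distinct members. This is so, for example, if all members are shorter than $2^k$. Then a shortest plain quantum program that computes $X$ from every $x\in X$ has length $k+O(1)$. For the proof, run the algorithm of Claim~\ref{claim.alloc} with $2^{2^k}$ in place of $n$ on all multisets $Z$ with at most that many distinct members and $\max_{z\in Z}C(Z|z)\leq k$.
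\end{corollary}

\section{The Threshold and the Classical Cost}

A {\em random program of length $r$} is a probability distribution on the strings of length at most $r$. A string is drawn from it and run as a plain program on the reference quantum machine. Let $\RID(X)$ be the least length of a random program that, for every $x\in X$, gives output $X$ on input $\langle x,n\rangle$ with overall probability at least $1-\eps$.

\begin{theorem}\label{theo.sharp}
Let $n\geq2$ and $k\geq0$ be integers and let $\lambda=\log\log n$. There is a set $X$ of $n$ strings for which $E_C(X)$ and $E_K(X)$ are $k+O(1)$, both $\QID_C(X)$ and $\QID_K(X)$ are $\max\{k,\lambda\}+O(1)$, and
\begin{align*}
\ID_C(X)&=k+\log n+O(1),\\
\RID(X)&\geq k+\lambda-\log(k+\lambda+1)-O(1).
\end{align*}
\end{theorem}

\begin{proof}
As in \cite{Vi17} we use a pairwise intersecting family with dummy points. Take distinct strings $y_{\{a,b\}}$ for $1\leq a<b\leq n$, and $d_{a,i}$ for $1\leq a\leq n$ and $1\leq i\leq2^k$. Each string encodes its indices and $k$. Put
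\[
X_{a,i}=\{y_{\{a,b\}}:b\neq a\}\cup\{d_{a,i}\}.
\]
These $N=n2^k$ sets have cardinality $n$ and intersect pairwise. Each string lies in at most $2^{k+1}$ of them, so $E_C$ and $E_K$ are at most $k+O(1)$ on the family. The upper bounds now follow from Theorem~\ref{theo.main} and from the bound $\ID_C(X)\leq E_C(X)+\log n+O(1)$ of \cite{Vi17}.

We prove four lower bounds, each with at most $N/8$ exceptions. For every $a$, fix a string $x_a$ that lies in all the sets $X_{a,i}$.

{\em Conditional complexity.} For each $a$, fewer than $2^{k-3}$ sets satisfy $C(X_{a,i}|\langle x_a,n\rangle)<k-3$. For the others, $E_C$, $E_K$, $\QID_C$ and $\QID_K$ are all at least $k-O(1)$.

{\em Classical programs.} Intersecting sets need different programs. So fewer than $N/8$ sets have $\ID_C<\lfloor\log N\rfloor-3$.

{\em Quantum programs.} Let $r=\lfloor\lambda\rfloor-4$. We may assume $r\geq0$, so that $n\geq2^{16}$. Suppose that two sets of the family have plain programs $v,v'$ of the same length $i$. On a common member, the probabilities with which $v$ and $v'$ output the first set differ by at least $0.8$. They differ by at most $2\|v-v'\|$, so $\|v-v'\|\geq0.4$. By comparing volumes, the unit sphere of $\mathbb R^{2^{i+1}}$ has at most $6^{2^{i+1}}$ points at mutual distance at least $0.4$. So at most $2\cdot6^{2^{r+1}}\leq2\sqrt n\leq N/8$ sets have $\QID_C\leq r$. The lower bound passes to $\QID_K$, since a plain machine can run a prefix program by appending qubits in state $|0\rangle$.

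{\em Random programs.} Let $r=\lfloor k+\lambda-\log(k+\lambda+1)\rfloor-11$, and again assume $r\geq0$. For $X=X_{a,i}$, let $e_X(p)$ be the probability that the string $p$ gives output $X$ on input $\langle x_a,n\rangle$. For each $a$, the sum of $e_{X_{a,i}}(p)$ over all $i$ and all $|p|\leq r$ is less than $2^{r+1}$. So all but $N/16$ sets satisfy $\sum_{|p|\leq r}e_X(p)\leq2^{r-k+5}$.

Suppose that such a set has a random program $\mu$ of length $r$. The strings with $e_X(p)\geq1/2$ have $\mu$-mass at least $0.8$, and there are at most $h=2^{r-k+6}$ of them. In particular $h\geq1$, which forces $\lambda\geq5$. Round all values of $\mu$ down to multiples of $1/(10h)$. The resulting measure $\nu$ has mass at least $0.7$. It is described by a list of at most $10h$ strings, so the number of possible $\nu$ is at most
\[
2^{10h(r+1)}\leq n^{1/3}\leq N/16.
\]
Two different sets cannot have the same $\nu$. On a common member, every run is an error for at least one of them, so their two error probabilities would add up to at least $0.7>2\eps$. Hence at most $N/8$ sets have $\RID\leq r$.

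At least half of the family satisfies all four lower bounds.
\end{proof}

For $n=2^{2^k}$, the set in Theorem~\ref{theo.sharp} has a quantum program of length $k+O(1)$. It needs random programs of length at least $2k-\log k-O(1)$, and classical programs of length $2^k+k+O(1)$.

\begin{rem}
\rm A positive error probability is necessary in Theorem~\ref{theo.main}. With zero error, plain programs of the same length for different intersecting sets are orthogonal. Some set in the family above then needs $k+\log n-O(1)$ qubits.
\end{rem}

For prefix programs the classical cost is larger.

\begin{theorem}\label{theo.classical}
For every sufficiently large $n$ there is a set $X$ of $n$ strings of length $\lceil3\log n\rceil$ with
\[
\ID_K(X)\geq E_K(X)+2\log n-O(1)\quad\text{and}\quad\QID_K(X)=E_K(X)+O(1).
\]
Every multiset of $n$ strings of this length satisfies $\ID_K(X)\leq E_K(X)+2\log n+\log\log n+O(1)$.
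\end{theorem}

\begin{proof}
The upper bound comes from the labeling of \cite{Vi11,Vi17}. Given $n$ and $k$, enumerate the multisets of cardinality $n$ with $E_K\leq k$. Each meets fewer than $n2^{k+1}$ others. So labels of a fixed length $k+\log n+O(1)$ can be assigned greedily, with different labels for intersecting multisets. A prefix program consists of a code for $k=E_K(X)$ followed by the label. For strings of the stated length $k=O(n\log n)$, so $k$ fits in a field of $\log n+\log\log n+O(1)$ bits whose width is computable from $n$.

With a self-delimiting code for $k$ we get instead $\ID_K(X)\leq k+\log n+2\log(k+1)+O(1)$. Hence a set that satisfies the claimed lower bound has $k=\Omega(\sqrt n)$, and Theorem~\ref{theo.main} gives the statement about $\QID_K$.

For the lower bound put
\[
q=\lfloor n/4\rfloor,\quad L=\lfloor q/100\rfloor,\quad m=\lceil3\log n\rceil,\quad k_i=(L+1-i)m\quad(1\leq i\leq L+1).
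\]
For large $n$ we have $2^{k_1}\leq q^{q/20}$. Let $\beta$ be the power of two for which $\gamma=q^2\beta$ lies in $(4/L,8/L]$. Put $\delta=4q\beta=O(n^{-2})$.

A {\em cell of depth $k$} is the set of infinite binary sequences that extend a given string of length $k$. Its measure is $2^{-k}$. Consider the following finite game. Alice issues requests $(X,k)$, where $k\leq k_1$ and $X$ is a set of $n$ strings of length $m$ that she has not requested before. The {\em weight} of the request is $2^{-k}$. For every string, the requests containing it must have total weight at most $\delta$. Bob must answer each request at once with a cell of depth $k$, disjoint from his answers for all earlier sets that meet $X$. Alice wins if he cannot.

\begin{claim}\label{claim.game}
For large $n$, Alice has a winning strategy.
\end{claim}

\begin{proof}
Otherwise Bob has a winning strategy, which we fix. We play a random sequence of requests against it, stopping if a request breaks Alice's rules.

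Let $W=Lq$. We use three disjoint supplies of strings, fewer than $n^3$ in total.
\begin{itemize}
\item The {\em pool} has $q$ columns of $W$ strings each. A {\em transversal} consists of one string from each column, chosen uniformly and independently.
\item The {\em padding} has $n$ columns of $W$ strings each.
\item For each $i\leq L$ there is one string for every edge of a complete graph on $q$ vertices. The $q-1$ edges at a vertex form a {\em star}. The stars for the same $i$ intersect pairwise.
\end{itemize}

There are $L$ rounds. Round $i$ has $q$ batches for each of its $q$ stars. A batch consists of $\beta2^{k_i}$ requests of depth $k_i$; this number is a positive integer. At the start of a batch we draw a transversal of the pool, the {\em blockers}. For each request we draw a fresh transversal of the pool, the {\em markers}, and a fresh transversal of the padding. The requested set is the union of the star, the blockers, the markers, and the initial part of the padding transversal that brings the cardinality to $n$. This part has at least $q$ strings. Each round has total weight $\gamma$, so there are at most $8\cdot2^{k_1}$ requests.

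A string {\em marks} a cell if the cell meets the answer to an earlier request containing that string. Let $a=6\ln n$. A cell is {\em saturated} if at least $aW$ pool strings mark it. Saturation persists in time and passes to larger cells. The {\em leak} of a batch in round $i$ is the union of the cells of depth $k_i$ that, at the start of the batch, are saturated but are marked by none of its blockers.

Each of the following three events has probability tending to $1$ as $n$ grows.

(a) {\em Alice obeys the rules.} A string in a star receives weight $2q\beta$. The weight on any other string is bounded by a sum of independent terms in $[0,\beta]$ with total mean at most $2q\beta$. By Chernoff's bound it exceeds $\delta$ with probability at most $e^{-2q/3}$. Two given requests have the same set with probability at most $W^{-q}$, and there are at most $64q^{q/10}$ pairs of requests. Take a union bound.

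(b) {\em For every request, and every cell of depth at most $k_1$ that is unsaturated just before it, fewer than $q/2$ of the request's markers already mark the cell.} Given the past, the number of such markers is a sum of independent indicators with mean less than $a$. It reaches $q/2$ with probability at most $(2ea/q)^{q/2}\leq q^{-q/4}$. There are at most $16q^{q/10}$ pairs of a request and a cell.

(c) {\em The measures of all leaks add up to at most $\gamma/4$.} A saturated cell is marked by no blocker with probability at most $e^{-a}$. So the expected sum is at most $Lq^2e^{-a}\leq n^{-3}$, while $\gamma/4>1/n$.

Fix an outcome with (a), (b) and (c). Bob answers all its requests. Let $Z_i$ be the union of the cells of depth $k_i$ that are saturated after $i-1$ rounds. Then $Z_i\subseteq Z_{i+1}$. The sets requested in round $i$ intersect pairwise, so their answers are disjoint and have total measure $\gamma$.

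An answer in round $i$ that meets $Z_i$ is a saturated cell. No blocker of its batch marks it beforehand, by Bob's rule. So it lies in the leak of that batch. By (c) these answers have total measure at most $\gamma/4$.

An answer in round $i$ that is not contained in $Z_{i+1}$ lies in a cell of depth $k_{i+1}$ that stays unsaturated throughout the round. By (b), each answer inside such a cell adds more than $q/2$ pool strings to those marking it. So the cell contains at most $2aW/q=2aL$ answers of this round. These answers have total measure at most $2aL2^{-m}\leq\gamma/4$.

The remaining answers lie in $Z_{i+1}\setminus Z_i$, which therefore has measure at least $\gamma/2$. Summing over $i$, the measure of $Z_{L+1}$ is at least $L\gamma/2>1$, a contradiction.
\end{proof}

Since the game is finite, a winning strategy for Alice can be computed from $n$. Play it against the reference prefix-stable machine $U$. On a request $(X,k)$, wait for a string $p$ of length $k$ with $U(p,\langle x,n\rangle)=X$ for all $x\in X$, and answer with the cell of $p$. By prefix stability these answers obey Bob's rule, and such a $p$ exists whenever $\ID_K(X)\leq k$. So some request $(X,k)$ is never answered, and $\ID_K(X)>k$.

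The requests are computably enumerable given $n$. For each $x$, the numbers $2^{-k}/\delta$ of the requests containing $x$ sum to at most $1$. By the coding theorem, $E_K(X)\leq k+\log\delta+O(1)\leq k-2\log n+O(1)$.
\end{proof}

\begin{corollary}
The lower bound of Theorem~\ref{theo.classical} also holds for classical prefix-free machines, which were used in \cite{BGLVZ98}. Indeed, every prefix-free machine extends to a prefix-stable one.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{BSS12}
J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, {\em SIAM J. Comput.}, 41:6(2012), 1704--1721.

\bibitem{Ba20}
B. Bauwens, Precise expression for the algorithmic information distance, arXiv:2009.00469, 2020.

\bibitem{BGLVZ98}
C.H. Bennett, P. G\'acs, M. Li, P.M.B. Vit\'anyi, W. Zurek, Information distance, {\em IEEE Trans. Inform. Theory}, 44:4(1998), 1407--1423.

\bibitem{BDL01}
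A. Berthiaume, W. van Dam, S. Laplante, Quantum Kolmogorov complexity, {\em J. Comput. System Sci.}, 63:2(2001), 201--221.

\bibitem{BCWW01}
H. Buhrman, R. Cleve, J. Watrous, R. de Wolf, Quantum fingerprinting, {\em Phys. Rev. Lett.}, 87(2001), 167902.

\bibitem{CV05}
R.L. Cilibrasi, P.M.B. Vit\'anyi, Clustering by compression, {\em IEEE Trans. Inform. Theory}, 51:4(2005), 1523--1545.

\bibitem{ES73}
P. Erd\H{o}s, J.L. Selfridge, On a combinatorial game, {\em J. Combin. Theory Ser. A}, 14(1973), 298--301.

\bibitem{Ga01}
P. G\'acs, Quantum algorithmic entropy, {\em J. Phys. A}, 34(2001), 6859--6880.

\bibitem{Li08}
M. Li, C. Long, B. Ma, X. Zhu, Information shared by many objects, {\em Proc. 17th ACM Conf. Information and Knowledge Management}, 2008, 1213--1220.

\bibitem{LV08}
M. Li, P.M.B. Vit\'anyi, {\em An Introduction to Kolmogorov Complexity and Its Applications}, Third edition, Springer, New York, 2008.

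\bibitem{Mu09}
M. M\"uller, On the quantum Kolmogorov complexity of classical strings, {\em Int. J. Quantum Inform.}, 7:4(2009), 701--711.

\bibitem{Se11}
P. Sen, Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding, arXiv:1109.0802, 2011.

\bibitem{SUV17}
A. Shen, V.A. Uspensky, N. Vereshchagin, {\em Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, Providence, 2017.

\bibitem{SV13}
N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, {\em Ann. Probab.}, 41:5(2013), 3081--3111.

\bibitem{Ta88}
M. Talagrand, An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities, {\em Proc. Amer. Math. Soc.}, 104:3(1988), 905--909.

\bibitem{Vi11}
P.M.B. Vit\'anyi, Information distance in multiples, {\em IEEE Trans. Inform. Theory}, 57:4(2011), 2451--2456.

\bibitem{Vi17}
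P.M.B. Vit\'anyi, Exact expression for information distance, {\em IEEE Trans. Inform. Theory}, 63:8(2017); arXiv:1410.7328.

\end{thebibliography}

\end{document}
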